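# Proximal Methods with Nested Bregman Balls for Quasimonotone Equilibrium Problems without Minty Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve finite-dimensional quasimonotone equilibrium problems in the geometry of a Bregman distance, without assuming that the dual (Minty) problem has a solution. The bifunction is upper semicontinuous in its first variable and convex in the second. On such problems the usual Bregman proximal method can cycle.

Each iteration of our first method solves the problem exactly on a subset of a Bregman ball of radius $r$. If the feasible set lies within Bregman distance $R$ of the starting point, or a coercivity condition holds beyond that distance, the method finds an exact solution in at most $\max\{1,4R/r\}$ iterations. On a high-dimensional simplex, for a wide range of radii, this order is optimal among deterministic local methods.

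Our second method solves only convex programs. It requires a compact feasible set of diameter $D$, a differentiable $1$-strongly convex kernel whose Bregman distance is bounded by $\Theta$, and a Lipschitz-type condition with constant $L$. It reaches gap $\varepsilon\le LD^2$ in $O(L^2D^2\Theta/\varepsilon^2+\kappa\ln^2(2+\kappa))$ iterations, where $\kappa=L\Theta/\varepsilon$. For Lipschitz quasimonotone variational inequalities on the simplex or the spectrahedron, this is logarithmic in the dimension up to iterated logarithms.

**Keywords:** Equilibrium problems; quasimonotonicity; Bregman distance; Minty condition; complexity.

## 1 Introduction

Let $K\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$. We consider the equilibrium problem of finding $x\in K$ with

$$f(x,y)\ge 0,\quad\forall y\in K. \tag{1.1}$$

The model includes convex minimization, Nash games and, for $f(x,y)=\langle F(x),y-x\rangle$, variational inequalities; see Blum and Oettli [6].

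Quasimonotonicity is a standard hypothesis in the existence theory, see Aussel and Hadjisavvas [4] and Bianchi and Pini [5]. Algorithms are usually analyzed under a further one, the existence of a *Minty solution*, that is, of $u\in K$ with

$$f(y,u)\le 0,\quad\forall y\in K. \tag{1.2}$$

The distance to $u$ then serves as a Lyapunov function. This is the setting of the projection methods of Ye and He [20] and Burachik and Díaz Millán [8], and of the polynomial-time ellipsoid method of Anagnostides et al. [2]. Under (1.2), Dang and Lan [10] proved an $O(\varepsilon^{-2})$ bound for non-Euclidean extragradient methods, which controls the gap when the kernel has a Lipschitz gradient. However, a continuous quasimonotone problem on a compact set need not have a Minty solution, see Konnov [14].

Mallma Ramirez, Papa Quiroz and Oliveira [16] treated quasimonotone problems with the proximal distances $d$ of Auslander and Teboulle [3]. Their iteration is

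$$g^k+\lambda_k\nabla_1d(x^k,x^{k-1})=e^k, \tag{1.3}$$

where $g^k$ is a subgradient of $f(x^k,\cdot)$ at $x^k$ and $e^k$ is an error. They assume that some solution $u$ has $f(u,y)>0$ throughout the interior of $K$. By quasimonotonicity, $u$ then satisfies (1.2) on the interior. This assumption cannot simply be deleted: Example 3.1 gives a periodic run of (1.3) with the entropy.

We ask whether non-Euclidean distances remain useful when no Minty solution exists. The choice of geometry matters. An operator on the simplex that is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$ may have a Euclidean Lipschitz constant of order $nL$. Euclidean and ellipsoid bounds then grow polynomially in $n$, whereas entropic bounds involve only $\ln n$.

We use the following iteration. Given a Bregman distance $H$ and $r>0$, let $x^k$ solve the problem on

$$\Big\{y\in K:\ H\big(y,x^{2^j\lfloor (k-1)/2^j\rfloor}\big)\le \tfrac{2^j+1}{2}\,r,\quad j=0,1,2,\dots\Big\}.$$

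The constraint $j=0$ alone gives a ball-proximal step, as studied for minimization by Gruntkowska et al. [12]. The other constraints tie the step to logarithmically many earlier iterates.

The motivation is that the assumption of [16] holds *locally* whenever it is needed. If $x$ solves the problem on a ball but not on $K$, then $f(x,\cdot)>0$ strictly inside the ball. We combine this known observation (see [6, 20]) with the Bregman Pythagorean inequality. The result is that a problem on a ball of radius less than $2r$ reduces to two successive problems within balls of radius $r$. This reduction can be iterated, and it uses neither a Lyapunov point nor symmetry of $H$.

The main contributions are the following. Throughout, $f$ is quasimonotone, upper semicontinuous in $x$, convex in $y$ and zero on the diagonal.

1. With exact local solves, the iteration above stops at a solution within $\max\{1,4R/r\}$ steps. Here $R$ bounds $H(\cdot,x^0)$ on $K$ or is a coercivity radius (Theorem 4.1).
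2. On the simplex, with local solves on sets of $\ell_1$-diameter $\rho$, this gives $O(\rho^{-2}\ln n)$ steps. For large $n$ and $n^{-1/4}\le\rho\le c_0$, with $c_0$ an absolute constant, no deterministic local method has a better order, even for exact convex minimization (Theorem 4.2).
3. For compact $K$, a differentiable strongly convex kernel and a Lipschitz-type bifunction, a method using only convex programs attains the order $\varepsilon^{-2}$ known under (1.2) (Theorem 5.1). On the simplex and the spectrahedron its leading term is $O(L^2\varepsilon^{-2}\ln n)$ (Corollary 5.1).

We know of no published bounds of this kind for quasimonotone problems without a Minty-type assumption.

Section 2 collects the tools. Section 3 states the first method, and Section 4 proves its termination and optimality. Section 5 treats the Lipschitz case.

## 2 Preliminaries

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$, with dual norm $\|\cdot\|_*$, and write $\Delta_n=\{x\ge0:\sum_ix_i=1\}$. For $Q\subset K$ and $\psi:K\to\mathbb R$, put

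$$S(Q)=\{x\in Q: f(x,y)\ge0\ \ \forall y\in Q\},\qquad [\psi\le s]=\{y\in K:\psi(y)\le s\}.$$

**Definition 2.1** *The bifunction $f$ is quasimonotone if $f(x,y)>0$ implies $f(y,x)\le0$, for all $x,y\in K$.*

In the next two lemmas, $f(x,\cdot)$ is convex and $f(x,x)=0$ for every $x$.

**Lemma 2.1** *If each $f(\cdot,y)$ is upper semicontinuous and $Q\subset K$ is nonempty, compact and convex, then $S(Q)\neq\emptyset$.*

**Proof.** This is Ky Fan's inequality [11]. ∎

The second lemma is due to Blum and Oettli [6].

**Lemma 2.2** *Let $Q\subset K$ and $\psi:K\to\mathbb R$ be convex, and let $x\in S(Q\cap[\psi\le0])$. If some $c\in Q$ has $\psi(c)<0$ and $f(x,c)\le0$, then $x\in S(Q)$.*

**Proof.** For $y\in Q$ and small $t>0$, the point $c_t=c+t(y-c)$ lies in $Q\cap[\psi\le0]$. Hence $0\le f(x,c_t)\le tf(x,y)$. ∎

### 2.1 Proximal Distances

**Definition 2.2** *A kernel is a continuous, strictly convex function $h:K\to\mathbb R$, together with a set $K^\circ$, of one of two types:*

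**a.** *$K^\circ=K$, and $h$ extends to a continuously differentiable function near $K$;*

**b.** *$K^\circ$ is the relative interior of $K$, $h$ is differentiable on $K^\circ$ relative to the affine hull of $K$, and $h'(b;y-b)=-\infty$ for all $b\in K\setminus K^\circ$ and $y\in K^\circ$.*

*For $a\in K^\circ$, the Bregman distance and its balls are*

$$H(y,a)=h(y)-h(a)-\langle\nabla h(a),y-a\rangle,\qquad B(a,r)=[H(\cdot,a)\le r].$$

The balls are convex and compact, since $H(\cdot,a)$ is continuous and convex and has the unique minimizer $a$. The entropy $\sum_i x_i\ln x_i$ on $\Delta_n$ is a kernel of type **b**.

We need the three-point property of Chen and Teboulle [9] in the following form.

**Lemma 2.3** *Let $P\subset K$ be convex with $P\cap K^\circ\ne\emptyset$, and let $\psi:K\to\mathbb R$ be such that $\psi-h$ is convex. If $b$ minimizes $\psi$ on $P$, then $b\in K^\circ$ and*

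$$\psi(y)\ge\psi(b)+H(y,b),\quad\forall y\in P.$$

**Proof.** Put $q=\psi-h$. For $y\in P$ and $0<t\le1$, minimality of $b$ and convexity of $q$ give

$$0\le \frac{h(b+t(y-b))-h(b)}{t}+q(y)-q(b).$$

Let $t\downarrow0$. Taking $y\in P\cap K^\circ$ shows that $b\in K^\circ$. For general $y\in P$, the limit is the stated inequality. ∎

## 3 Nested Proximal Method for the Equilibrium Problem

The following assumptions are in force from now on.

**Assumption H1.** $f(\cdot,y)$ is upper semicontinuous for each $y\in K$.

**Assumption H2.** $f(x,\cdot)$ is convex and $f(x,x)=0$ for each $x\in K$.

**Assumption H3.** $f$ is quasimonotone.

**Algorithm 1**

**Initialization:** Choose a kernel, $x^0\in K^\circ$ and $r>0$. Put $r_j=(2^j+1)r/2$ for $j\ge0$.

**Main Steps:** For $k=1,2,\dots$, define the anchors $a_{k,j}=x^{2^j\lfloor(k-1)/2^j\rfloor}$ and the sets

$$Q_{k,j}=\bigcap_{i\ge j}B(a_{k,i},r_i),\qquad j\ge0. \tag{3.4}$$

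Take any $x^k\in S(Q_{k,0})$.

**Stop Criterion:** Stop if $x^k\in S(K)$.

Each subproblem is local, since $Q_{k,0}\subset B(x^{k-1},r)$. If $2^j\ge k$, then $a_{k,j}=x^0$ and $Q_{k,j}=B(x^0,r_j)$. So at most $1+\lceil\log_2k\rceil$ constraints are needed. The relevant property of the radii is

$$0<r_{j+1}-r_j<r_j. \tag{3.5}$$

To allow unbounded sets we use a coercivity condition of the kind studied in [5]. The algorithm does not need to know $R$.

**Assumption H4.** There is $R\ge0$ such that each $x\in K^\circ$ with $H(x,x^0)>R$ admits $y\in K$ with $H(y,x^0)<H(x,x^0)$ and $f(x,y)\le0$.

**Remark 3.1** If $K$ is compact, **H4** holds for every $f$, with $R=\max_KH(\cdot,x^0)$. If some $u\in K$ has $f(x,u)\le0$ for all $x\in K^\circ$, it holds with $R=H(u,x^0)$. For kernels of type **b**, this includes the assumption of [16].

Without the older anchors, the method can fail.

**Example 3.1** Take $K=\Delta_4$ with the entropy, $t=1/10$ and $0<s<1/2$. With indices modulo $3$, put

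$$q_1=(1,t,t^3),\quad q_2=(t^3,1,t),\quad q_3=(t,t^3,1),\qquad p_i=\big(sq_i,\ 1-s(1+t+t^3)\big).$$

Let $g_i=\ln p_{i-1}-\ln p_i$, coordinatewise. Then $g_1=(\ln10)(-1,-2,3,0)$, and by cyclic symmetry

$$\langle g_i,p_{i+1}-p_i\rangle=s(\ln 10)(-1+5t-4t^3)<0.$$

Choose disjoint neighborhoods $U_i$ of the $p_i$ such that $\langle g_i,y-x\rangle<0$ for $x\in U_i$ and $y\in U_{i+1}$. Let $\beta_i\ge0$ be smooth and supported in $U_i$, with $\beta_i(p_i)=1$. Put $F=\sum_i\beta_ig_i$ and $f(x,y)=\langle F(x),y-x\rangle$.

Suppose that $f(x,y)$ and $f(y,x)$ were both positive. Then both points lie in $\bigcup_iU_i$, and they cannot lie in the same $U_i$. After an interchange, $x\in U_i$ and $y\in U_{i+1}$, which gives $f(x,y)\le0$. This contradiction proves **H3**, so **H1**–**H4** hold.

No $p_i$ is a solution, yet $F(p_i)+\nabla_1H(p_i,p_{i-1})=0$. Thus $x^k=p_k$ is a periodic run of (1.3) with $d=H$, $\lambda_k=1$ and $e^k=0$. By convexity of $H(\cdot,p_{i-1})$, the same identity gives $p_i\in S(B(p_{i-1},r))$ for $r=H(p_1,p_0)$. So the plain ball method has the same periodic run. This radius is proportional to $s$, and hence can be arbitrarily small.

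## 4 Convergence Results

We first describe a local solution that fails to solve a larger problem.

**Proposition 4.1** *Let $Q\subset K$ be convex with $Q\cap K^\circ\neq\emptyset$, let $a\in K^\circ$, and let $x\in S(Q\cap B(a,s))\setminus S(Q)$. Then $x\in K^\circ$, $H(x,a)=s$, and*

$$H(y,x)\le H(y,a)-s\quad\text{for all }y\in Q\text{ with }f(x,y)\le0. \tag{4.6}$$

**Proof.** The set $P=\{y\in Q:f(x,y)\le0\}$ is convex and contains $x$. By Lemma 2.2, $H(\cdot,a)\ge s$ on $P$. Since $x\in B(a,s)$, the point $x$ minimizes $H(\cdot,a)$ on $P$, with value $s$.

Choose $y_0\in Q$ with $f(x,y_0)<0$, and $c\in Q\cap K^\circ$. For small $t>0$ we have $y_0+t(c-y_0)\in P\cap K^\circ$. Lemma 2.3 now gives the result. ∎

Next, quasimonotonicity allows a single point to localize the problem.

**Proposition 4.2** *Let $Q\subset K$ and $\psi:K\to\mathbb R$ be convex, and let $z\in Q$. Suppose that $\psi(y)<0$ for every $y\in Q$ with $f(z,y)\le0$. Then*

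$$S(Q\cap[\psi\le0])\subset S(Q).$$

**Proof.** We have $\psi(z)<0$ because $f(z,z)=0$. Let $x\in S(Q\cap[\psi\le0])$. If $f(x,z)\le0$, apply Lemma 2.2 with $c=z$. Otherwise **H3** gives $f(z,x)\le0$. Then $\psi(x)<0$, and Lemma 2.2 applies with $c=x$. ∎

**Proposition 4.3** *Under **H1**–**H3**, Algorithm 1 is well defined until it stops. If $x^k$ is generated and $2^j$ divides $k$, then $x^k\in S(Q_{k,j})$.*

**Proof.** Suppose that $x^0,\dots,x^{k-1}\in K^\circ$ have been generated. For each $j$, either $a_{k,j}=x^{k-1}$, or $k\ge2$ and $a_{k,j}=a_{k-1,j}$. In both cases $x^{k-1}\in B(a_{k,j},r_j)$. Thus $Q_{k,0}$ is a compact convex set meeting $K^\circ$, and $x^k$ exists by Lemma 2.1.

The sets $Q_{k,j}$ increase with $j$, and their union is $K$. Hence, if $x^k\notin S(K)$, there is a largest index $i=i(k)$ with $x^k\in S(Q_{k,i})$. Since $Q_{k,i}=Q_{k,i+1}\cap B(a_{k,i},r_i)$, Proposition 4.1 gives $x^k\in K^\circ$, so the algorithm can continue. It also gives $H(x^k,a_{k,i})=r_i$ and

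$$H(y,x^k)\le H(y,a_{k,i})-r_i\quad\text{for all }y\in Q_{k,i+1}\text{ with }f(x^k,y)\le0. \tag{4.7}$$

We prove the second assertion by induction on $j$. The case $j=0$ is the definition of $x^k$. Assume the assertion for $j$, let $2^{j+1}$ divide $k$, and put $m=k-2^j$.

The integers $m-1$ and $k-1$ lie in the same dyadic block of length $2^{j+1}$. Therefore

$$Q:=Q_{k,j+1}=Q_{m,j+1},\qquad a_{m,j}=a_{k,j+1},\qquad Q_{k,j}=Q\cap B(x^m,r_j).$$

The algorithm did not stop at $x^m$, so $i=i(m)$ is defined. By the induction hypothesis, $i\ge j$.

Let $y\in Q$ satisfy $f(x^m,y)\le0$. Since $Q\subset Q_{m,i+1}$, inequality (4.7) applies at iteration $m$. There are two cases.

- If $i=j$, then $H(y,a_{m,j})\le r_{j+1}$. Hence $H(y,x^m)\le r_{j+1}-r_j<r_j$, by (3.5).
- If $i>j$, then $y\in B(a_{m,i},r_i)$. Hence $H(y,x^m)\le0<r_j$.

Proposition 4.2, with $z=x^m$ and $\psi=H(\cdot,x^m)-r_j$, gives $S(Q_{k,j})\subset S(Q)$. By the induction hypothesis $x^k\in S(Q_{k,j})$, and so $x^k\in S(Q_{k,j+1})$. ∎

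**Theorem 4.1** *Suppose that **H1**–**H4** hold. For every kernel, every $r>0$ and every choice of the local solutions, Algorithm 1 stops at a solution of (1.1) after at most $\max\{1,4R/r\}$ iterations.*

**Proof.** Let $J\ge0$ be the least integer with $2^J\ge2R/r$, and put $k=2^J$. Then $k\le\max\{1,4R/r\}$ and $r_J>R$.

Suppose that none of $x^1,\dots,x^k$ solves (1.1). By Proposition 4.3, $i=i(k)\ge J$. Thus $x^k\in S(B(x^0,r_i))\cap K^\circ$ and $H(x^k,x^0)=r_i>R$. Assumption **H4** provides $y$ with $H(y,x^0)<r_i$ and $f(x^k,y)\le0$. Lemma 2.2 gives $x^k\in S(K)$, a contradiction. ∎

We now show that this count cannot be improved in general. A deterministic method is called *$\rho$-local* if it successively chooses nonempty compact sets $Q_1,Q_2,\dots\subset K$ of diameter at most $\rho$, and after choosing $Q_t$ it learns $f$ on $(Q_1\cup\dots\cup Q_t)^2$. It succeeds as soon as a chosen set contains a solution of (1.1). The next proof uses a resisting oracle, in the manner of Nemirovski and Yudin [19].

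**Proposition 4.4** *Let $K$ be compact, and let $g_1,\dots,g_T$ have dual norm at most $1$. Suppose that for each $\sigma\in\{-1,1\}^T$ some $x_\sigma\in K$ satisfies $\sigma_t\langle g_t,x_\sigma\rangle\le-\rho$ for all $t$. Then every $\rho$-local method needs more than $T$ steps on some bifunction $f(x,y)=q(y)-q(x)$ with $q$ convex and piecewise affine.*

**Proof.** Start with $q_0=0$. When the method chooses $Q_t$, the values of $\langle g_t,\cdot\rangle$ on $Q_t$ lie in an interval of length $\rho$. So there is a sign $\sigma_t$ with $\sigma_t\langle g_t,\cdot\rangle\ge-\rho/2$ on $Q_t$. Answer according to

$$q_t=\max\{q_{t-1},\ \delta_t(\sigma_t\langle g_t,\cdot\rangle+\rho)\},\qquad\delta_t>0.$$

By induction, $q_{t-1}$ is positive on the compact set $Q_1\cup\dots\cup Q_{t-1}$. We choose $\delta_t$ so small that $q_t=q_{t-1}$ there. Also $q_t>0$ on $Q_t$.

The function $q=q_T$ is consistent with all the answers. It is positive on every chosen set, while its minimum is $q(x_\sigma)=0$. ∎

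**Theorem 4.2** *There are absolute constants $c_0\in(0,1)$ and $n_0$ such that the following holds for $K=\Delta_n$ with the $\ell_1$ norm, whenever $n\ge n_0$ and $n^{-1/4}\le\rho\le c_0$.*

**a.** *Use Algorithm 1 with the entropy, the barycenter as $x^0$, $r=\rho^2/8$ and a fixed rule for selecting local solutions. It is $\rho$-local, and it solves every problem satisfying **H1**–**H3** within $32\rho^{-2}\ln n$ steps.*

**b.** *Every $\rho$-local method needs more than $c_0\rho^{-2}\ln n$ steps on some convex minimization problem.*

**Proof.** **a.** By Pinsker's inequality, $H(y,x)\ge\frac12\|y-x\|_1^2$, so $B(x,r)$ has diameter at most $\rho$. Apply Theorem 4.1 with $R=\ln n$.

**b.** We use the following consequence of Litvak et al. [15, Theorem 4.2]. There is an absolute constant $c\in(0,1)$ such that, whenever $m\ge T/c$, some $v_1,\dots,v_m\in\{-1,1\}^T$ satisfy

$$\operatorname{conv}\{\pm v_1,\dots,\pm v_m\}\supset\big\{z\in\mathbb R^T:\ \|z\|_\infty\le c,\ \|z\|_2\le c\sqrt{\ln(m/T)}\big\}.$$

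(For $m\ge2^T$, take all sign vectors.)

Put $c_0=c^2/4$, $m=\lfloor n/2\rfloor$ and $T=\lfloor c_0\rho^{-2}\ln n\rfloor$. For large $n$ we have $1\le T\le\sqrt n\ln n$, and hence $m\ge T/c$ and $\ln(m/T)\ge\frac14\ln n$. It follows that the polytope contains $[-\rho,\rho]^T$.

Form the $T\times n$ matrix with columns $\pm v_i$, adding a zero column if $n$ is odd. It maps $\Delta_n$ onto the polytope, so its rows satisfy the hypothesis of Proposition 4.4. ∎

## 5 Lipschitz Case

Algorithm 1, like (1.3), has an implicit step. In this section we use the same localization to obtain a method that solves only convex programs. As usual for mirror-prox methods, these programs are counted as solved exactly. We keep **H1**–**H3** and add two assumptions.

**Assumption H5.** $K$ is compact with diameter $D$, the kernel is of type **a**, and

$$\tfrac12\|y-x\|^2\le H(y,x)\le\Theta,\quad\forall x,y\in K.$$

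**Assumption H6.** Each $f(x,\cdot)$ is lower semicontinuous, and for all $x,y,z\in K$,

$$|f(x,y)+f(y,z)-f(x,z)|\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$

This is a two-sided form of Mastroeni's condition [17]. It holds for $f(x,y)=\langle F(x),y-x\rangle+q(y)-q(x)$ if $\|F(x)-F(y)\|_*\le L\|x-y\|$ and $q$ is continuous and convex.

Fix $0<\varepsilon\le LD^2$. We call $x\in K$ an *$\varepsilon$-solution* if $f(x,y)\ge-\varepsilon$ for all $y\in K$. Put $\kappa=L\Theta/\varepsilon$. Since $D^2\le2\Theta$, we have $\kappa\ge1/2$.

Let $\Phi$ be the class of finite maxima $\varphi=\max_i\{H(\cdot,c_i)-s_i\}$, with $c_i\in K$ and $s_i\in\mathbb R$. For $\varphi\in\Phi$ the function $\varphi-h$ is convex, so Lemma 2.3 applies to $\varphi$. Since each $H(\cdot,c_i)$ is convex with values in $[0,\Theta]$,

$$\varphi(z+t(y-z))\le\varphi(z)+t\Theta,\qquad y,z\in K,\ t\in[0,1]. \tag{5.8}$$

Define $S^*(\varphi)=S([\varphi\le0])\setminus S(K)$. This set may be empty. It is a local counterpart of the special solution set of [16]. Indeed, if $u\in S^*(\varphi)$ and $\varphi(w)<0$, then $f(u,w)>0$ by Lemma 2.2. Hence, by **H3**,

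$$f(w,u)\le0\quad\text{whenever }u\in S^*(\varphi)\text{ and }\varphi(w)<0. \tag{5.9}$$

The following procedure halves the radius of a ball known to contain $S^*(\varphi)$. Its steps are mirror-prox steps [18], with the cut taken at a displaced point as in [2, 13]. Shrinking enclosing balls were used for convex minimization by Bubeck et al. [7], and logarithmically many proximal centers by Allen-Zhu [1].

**Procedure** $\mathrm{Shrink}(\varphi,a,\rho)$, for $\varphi\in\Phi$, $a\in K$ and $0<\rho\le\Theta$

**Initialization:** Put $Q^-=[\varphi\le-\rho/2]$, $u^0=a$ and

$$\eta=\frac1{3L},\qquad t=\min\Big\{\frac{\rho}{3\Theta},\frac{\eta\varepsilon}{D^2}\Big\},\qquad N=\Big\lfloor\frac{2\rho}{\eta t\varepsilon}\Big\rfloor+1.$$

If $Q^-=\emptyset$, put $N=0$ instead.

**Main Steps:** For $k=1,\dots,N$, compute

$$\begin{aligned}
z^k&=\arg\min_{Q^-}\{\eta f(u^{k-1},\cdot)+H(\cdot,u^{k-1})\},\\
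y^k&\in\arg\min_Kf(z^k,\cdot),\qquad w^k=z^k+t(y^k-z^k),\\
u^k&=\arg\min_{Q^-}\{\eta f(w^k,\cdot)+H(\cdot,u^{k-1})\}.
\end{aligned}$$

**Stop Criterion:** If $f(z^k,y^k)\ge-\varepsilon$ for some $k$, output the $\varepsilon$-solution $z^k$. Otherwise, after $N$ steps, put

$$P=\Big\{v\in B(a,\rho):\sum_{k=1}^Nf(w^k,v)\le0\Big\}.$$

Return a minimizer $a'$ of $\varphi$ on $P$, or $a'=a$ if $P=\emptyset$.

**Proposition 5.1** *The procedure makes at most $1+18\kappa+18L^2D^2\rho/\varepsilon^2$ iterations. If $S^*(\varphi)\subset B(a,\rho)$ and no $\varepsilon$-solution is output, then $S^*(\varphi)\subset B(a',\rho/2)$.*

**Proof.** The count follows from the definitions of $t$ and $N$.

Consider an iteration that does not stop. Write $u=u^{k-1}$, $u^+=u^k$, $z=z^k$ and $w=w^k$. For $v\in Q^-$, Lemma 2.3 gives

$$\begin{aligned}
\eta f(w,v)+H(v,u)&\ge\eta f(w,u^+)+H(u^+,u)+H(v,u^+),\\
\eta f(u,u^+)+H(u^+,u)&\ge\eta f(u,z)+H(z,u)+H(u^+,z).
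\end{aligned}$$

Put $\alpha=\|z-u\|$ and $\beta=\|u^+-z\|$. Adding the two inequalities and using **H5**, we obtain

$$\eta f(w,v)+H(v,u)-H(v,u^+)\ge\eta\big[f(w,u^+)+f(u,z)-f(u,u^+)\big]+\tfrac12(\alpha^2+\beta^2). \tag{5.10}$$

By convexity, $f(z,w)\le tf(z,y^k)<-t\varepsilon$. Also $\|w-z\|\le tD$. Hence **H6** gives

$$\begin{aligned}
f(u,z)-f(u,u^+)&\ge-f(z,u^+)-\tfrac L2(\alpha^2+\beta^2),\\
f(w,u^+)&\ge f(z,u^+)+t\varepsilon-\tfrac L2\big(t^2D^2+(\beta+tD)^2\big).
\end{aligned}$$

The bracket in (5.10) is therefore at least $t\varepsilon-\frac L2(\alpha^2+3\beta^2+3t^2D^2)$. By the choice of $\eta$ and $t$, the right side of (5.10) is at least $\eta t\varepsilon-\frac12t^2D^2\ge\frac12\eta t\varepsilon$.

Summing over $k$, we get

$$\eta\sum_{k=1}^Nf(w^k,v)+H(v,a)>\rho,\qquad\forall v\in Q^-.$$

Thus $P\cap Q^-=\emptyset$. This is also true when $Q^-=\emptyset$.

Now let $u^*\in S^*(\varphi)$. By (5.8), $\varphi(w^k)\le-\rho/2+t\Theta<0$ for every $k$. So (5.9) gives $u^*\in P$. By Lemma 2.3 and $a'\notin Q^-$,

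$$H(u^*,a')\le\varphi(u^*)-\varphi(a')<\rho/2.\qquad∎$$

For $a\in K$ and a nonempty compact convex set $Q\subset K$, let $Z(a,Q)$ be a minimizer of $f(a,\cdot)+2L\|\cdot-a\|^2$ on $Q$.

**Proposition 5.2** *Let $0<\tau\le D$, and suppose that some $u\in S(Q)$ has $\|u-a\|\le\tau$. Then $z=Z(a,Q)$ satisfies $f(z,y)\ge-13LD\tau$ for all $y\in Q$.*

**Proof.** Put $\alpha=\|z-a\|$. Minimality gives $f(a,z)+2L\alpha^2\le f(a,u)+2L\tau^2$. From **H6** and $f(u,z)\ge0$,

$$f(a,z)\ge f(a,u)-\tfrac L2\big(\tau^2+(\alpha+\tau)^2\big).$$

Together these give $3\alpha^2-2\alpha\tau-6\tau^2\le0$, so $\alpha\le2\tau$.

For $y\in Q$, put $z'=z+(\tau/D)(y-z)\in Q$. Then $\|z'-z\|\le\tau$, and minimality gives

$$f(a,z')-f(a,z)\ge-2L\big((\alpha+\tau)^2-\alpha^2\big)\ge-10L\tau^2.$$

By convexity and **H6**,

$$\frac\tau Df(z,y)\ge f(z,z')\ge-10L\tau^2-\tfrac L2(\alpha^2+\tau^2)\ge-13L\tau^2.\qquad∎$$

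The second method maintains a region all of whose solutions solve (1.1). Each round either cuts the region by means of a single point, or establishes that a smaller region has an empty set $S^*$.

**Algorithm 2**

**Initialization:** Choose $x^0\in K$. Put $\varphi_0=H(\cdot,x^0)-\Theta$ and $\tau_*=\varepsilon/(13LD)$.

**Main Steps:** For $j=0,1,\dots$, perform the following round.

1. Let $a_j$ minimize $\varphi_j$ on $K$, and put $R_j=-\varphi_j(a_j)$. If $R_j\le\tau_*^2/2$, output $Z(a_j,K)$.
2. Put $\psi_j=\varphi_j+R_j/4$ and $\tau_j=\tau_*R_j/(4\Theta)$. Start from $(a,\rho)=(a_j,R_j)$. While $\rho>\tau_j^2/2$, replace $(a,\rho)$ by $(\mathrm{Shrink}(\psi_j,a,\rho),\rho/2)$.
3. Compute $z_j=Z(a,[\psi_j\le0])$. If $z_j$ is an $\varepsilon$-solution, output it.
4. Let $b_j$ minimize $\varphi_j$ on $[f(z_j,\cdot)\le0]$, and put

$$\varphi_{j+1}=\begin{cases}\max\{\varphi_j,\ H(\cdot,b_j)-R_j/2\},&\text{if }\varphi_j(b_j)>-R_j/2,\\ \psi_j,&\text{otherwise.}\end{cases}$$

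**Stop Criterion:** Stop at the first output, including an $\varepsilon$-solution found by Shrink.

**Proposition 5.3** *In every round that is reached, $\varphi_j\in\Phi$,*

$$0<R_j\le(3/4)^j\Theta\qquad\text{and}\qquad S([\varphi_j\le0])\subset S(K).$$

**Proof.** For $j=0$ we have $R_0=\Theta$ and $[\varphi_0\le0]=K$. Assume the assertions for $j$, and suppose that round $j$ produces no output. Clearly $\varphi_{j+1}\in\Phi$. We analyze the two cases of Step 4.

*First case: $\varphi_j(b_j)>-R_j/2$.* If $\varphi_j(y)\le0$ and $f(z_j,y)\le0$, Lemma 2.3 gives

$$H(y,b_j)\le\varphi_j(y)-\varphi_j(b_j)<R_j/2.$$

Since $\varphi_j(z_j)\le-R_j/4$, Proposition 4.2 applies with $z=z_j$ and $Q=[\varphi_j\le0]$. It yields

$$S([\varphi_{j+1}\le0])\subset S([\varphi_j\le0])\subset S(K).$$

Moreover, $\varphi_{j+1}(z_j)<0$ and $\varphi_{j+1}\ge-R_j/2$. Thus $0<R_{j+1}\le R_j/2$.

*Second case: $\varphi_j(b_j)\le-R_j/2$.* Here $R_{j+1}=3R_j/4$, and we must show that $S^*(\psi_j)=\emptyset$.

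Suppose that $u\in S^*(\psi_j)$. By Lemma 2.3,

$$[\psi_j\le0]\subset[\varphi_j\le0]\subset B(a_j,R_j). \tag{5.11}$$

Repeated use of Proposition 5.1 shows that the final point $a$ of Step 2 has $H(u,a)\le\tau_j^2/2$. Hence $\|u-a\|\le\tau_j\le D$. Put $\theta=R_j/(4\Theta)$. Proposition 5.2 gives

$$f(z_j,y)\ge-13LD\tau_j=-\theta\varepsilon,\qquad\forall y\in[\psi_j\le0]. \tag{5.12}$$

Since $z_j$ is not an $\varepsilon$-solution, some $\bar y\in K$ has $f(z_j,\bar y)<-\varepsilon$. Let $p=b_j+\theta(\bar y-b_j)$. By (5.8), $\varphi_j(p)\le-R_j/4$, so $\psi_j(p)\le0$. By convexity and $f(z_j,b_j)\le0$, we have $f(z_j,p)<-\theta\varepsilon$. This contradicts (5.12). ∎

**Theorem 5.1** *Suppose that **H1**–**H3**, **H5** and **H6** hold, and let $0<\varepsilon\le LD^2$. Algorithm 2 outputs an $\varepsilon$-solution of (1.1) after at most*

$$144\,\frac{L^2D^2\Theta}{\varepsilon^2}+C\,\frac{L\Theta}{\varepsilon}\ln^2\Big(2+\frac{L\Theta}{\varepsilon}\Big) \tag{5.13}$$

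*iterations of Shrink in total, where $C$ is an absolute constant. The number of convex programs solved, and the number of points $x$ at which $f(x,\cdot)$ is accessed, are at most a constant multiple of (5.13). Each region $[\varphi_j\le0]$ is an intersection of $O(\ln(2+\kappa))$ Bregman balls.*

**Proof.** An output from Step 2 or Step 3 is an $\varepsilon$-solution by the test made there.

Suppose that the output comes from Step 1. By Lemma 2.1 and Proposition 5.3, the set $[\varphi_j\le0]$ contains some $u\in S(K)$. As in (5.11), $H(u,a_j)\le R_j\le\tau_*^2/2$, so $\|u-a_j\|\le\tau_*\le D$. Proposition 5.2, with $Q=K$, shows that the output is an $\varepsilon$-solution.

It remains to count. Put

$$A=\frac{2\Theta}{\tau_*^2}=\frac{338L^2D^2\Theta}{\varepsilon^2}\le676\kappa^2.$$

By Proposition 5.3, at most $1+\log_{4/3}A$ rounds get past Step 1, and each adds at most one ball. In such a round $R_j>\tau_*^2/2$, and therefore

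$$\frac{2R_j}{\tau_j^2}=\frac{32\Theta^2}{R_j\tau_*^2}\le16A^2.$$

So each round calls Shrink at most $1+\log_2(16A^2)$ times. There are $O(\ln^2(2+\kappa))$ calls in all.

The radii $\rho$ used in round $j$ sum to at most $2R_j$. Over all rounds they sum to at most $8\Theta$. Adding the bounds of Proposition 5.1, and using $\kappa\ge1/2$, gives (5.13).

Each iteration of Shrink uses three convex programs and three functions $f(x,\cdot)$. Each call and each round uses a bounded number in addition. ∎

**Corollary 5.1** *Let $f(x,y)=\langle F(x),y-x\rangle$ be quasimonotone, with $\|F(x)-F(y)\|_*\le L\|x-y\|$ on $K$. Let $0<\varepsilon\le L$ and $n\ge2$.*

**a.** *Let $K$ be $\Delta_n$ with the $\ell_1$ norm, or the set of symmetric positive semidefinite $n\times n$ matrices of trace one with the trace norm. Then Algorithm 2, with a suitable kernel, finds an $\varepsilon$-solution using*

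$$O\Big(\frac{L^2}{\varepsilon^2}\ln n+\frac L\varepsilon(\ln n)(\ln\ln 8n)^2\Big)$$

*evaluations of $F$ and convex programs.*

**b.** *Let $K$ be the unit ball of $\ell_p^n$, with $1<p\le2$. Then $C_pL^2/\varepsilon^2$ evaluations and convex programs suffice, where $C_p$ depends only on $p$.*

**Proof.** In all cases $D=2$, and accessing $f(x,\cdot)$ takes one evaluation of $F$.

**a.** On $\Delta_n$, put $\tilde x_i=(x_i+1/n)/2$ and $h(x)=4\sum_i\tilde x_i\ln\tilde x_i$. Then $H(y,x)$ is four times the relative entropy of $\tilde y$ with respect to $\tilde x$. Pinsker's inequality and $\tilde x_i\ge1/(2n)$ give **H5** with $\Theta=4\ln(2n)$.

For matrices, use $\tilde X=(X+I/n)/2$, the kernel $h(X)=4\operatorname{tr}(\tilde X\ln\tilde X)$ and the quantum Pinsker inequality. The value of $\Theta$ is the same.

In both cases $\ln^2(2+\kappa)=O(L/\varepsilon+(\ln\ln8n)^2)$, and Theorem 5.1 gives the bound.

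**b.** The kernel $h(x)=\|x\|_p^2/(2(p-1))$ is continuously differentiable and $1$-strongly convex in $\ell_p$. On the unit ball it satisfies **H5** with $\Theta=2/(p-1)$. Apply Theorem 5.1. ∎

**Remark 5.1** The optimality statement of Theorem 4.2 concerns exact solutions found by local solves. We do not prove a matching lower bound for (5.13).
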